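# Nearest-Neighbor Mean Shift and Top-k Attention Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor blurring mean shift repeatedly replaces each data point by the mean of its $k$ nearest points. The same rule underlies top-$k$ attention and message passing on recomputed nearest-neighbor graphs. The fixed-bandwidth algorithm is known to converge, but the question has remained unresolved for the nearest-neighbor rule. We answer it negatively. For every $k\ge4$ and every dimension $d\ge2$, there is an open set of data on which the iteration never settles. The failure persists under residual connections, asynchronous updates, approximate neighbor search and softmax weights. For large $k$ it occurs on the line as well. It is also typical of very large samples: for $n$ independent points from a planar density that is continuous and positive somewhere, and fixed $k\ge4$, the iteration fails to converge with probability at least $1-e^{-cn}$. The analysis treats the iteration as a product of state-dependent stochastic matrices with a common connectivity pattern. A joint spectral radius bound confines every trajectory to a region that we design to contain no equilibrium.

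## 1 Introduction

Many learning procedures alternate between building a neighborhood graph from the current representations and averaging over it. The nearest-neighbor form of mean shift goes back to Fukunaga and Hostetler [1]. Related rules appear in manifold denoising [2], dynamic graph networks [3] and top-$k$ attention [4]. In clustering, the output is defined by the limits of the points, so one first needs to know that these limits exist.

For a fixed bandwidth they do [5, 6, 7]. The proofs use the symmetry of the interaction, which the nearest-neighbor relation lacks. For the nearest-neighbor rule, the guarantees we know of cover only $n<2k$ points or a single neighbor [8, 9]. To our knowledge, there has been neither a general proof nor a counterexample.

Wu, Ajorlou, Wu and Jadbabaie [10] showed how to analyze asymmetric, state-dependent averaging. They regard the aggregation operators as an arbitrary sequence of matrices, extract a connectivity pattern shared by all of them, and bound the joint spectral radius of the resulting family. For softmax attention on a fixed graph, this proves oversmoothing.

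We apply the same reasoning to a graph that is selected by the data. We arrange that a few *free* points always remain connected to stationary clusters. The joint spectral radius of the free part is then below one, whichever neighbors are selected, and this confines the trajectory to a small region. To disprove convergence, it remains to remove all equilibria from that region.

**Our contributions are as follows.**

- For every $k\ge4$ and $d\ge2$, nearest-neighbor averaging fails to converge on an open set of data. One construction covers approximate neighbors, nearly uniform weights and all non-vanishing step-size schedules (Theorem 1). It also covers normalized top-$k$ attention with identity weights (Corollary 1).
- On the line, where the iteration preserves order, convergence fails for all large $k$ once $n\ge 3k+C$ (Theorem 2). The factor $3$ cannot be lowered below $5/2$ (Proposition 1).
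- For large random samples in the plane, and on the line when $k$ is large, a positive fraction of the points fail to converge, with probability exponentially close to one (Theorem 3).

## 2 Related Work

**Blurring mean shift.** Cheng [5], Chen [6], and Yamasaki and Tanaka [7] prove convergence for fixed radial kernels. The last work covers multiple limiting clusters in any dimension, using an ascent property of the sum of pairwise kernel values. Theorem 1 shows that these guarantees have no nearest-neighbor counterpart.

**Nearest-neighbor consensus.** Rossi and Frasca [8] study scalar, asynchronous nearest-neighbor averaging. They prove consensus for $n<2k$ and exhibit equilibria that are not clustered. Ceragioli et al. [9] study continuous-time versions, including convergence for a single neighbor.

**Heterogeneous bounded confidence.** The closest negative results concern the Hegselmann–Krause model in which each agent has its own fixed radius. Etesami and Touri [11] recently disproved the convergence conjecture for that model; see also [12, 13]. Stationary agents serving as anchors appear in [13, 14], and we use that device too. In those counterexamples, the individual radii are design parameters. Here all points obey one rule, the radii are determined by the data, and no point can see past its nearest anchor. A different mechanism is therefore needed.

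**Attention dynamics.** Softmax attention on a fixed connected graph oversmooths under the assumptions of [10]. With normalization and identity weights, tokens that start in a hemisphere collapse to a point [15]. Corollary 1 shows that top-$k$ selection can destroy convergence in this setting.

## 3 Problem Setup

### 3.1 Notations

A configuration $X$ is an $n\times d$ matrix with rows $x_1,\dots,x_n$, and $|\cdot|$ is the Euclidean norm. The joint spectral radius of a bounded family $\mathcal A$ of square matrices is
$$\operatorname{JSR}(\mathcal A)=\lim_{t\to\infty}\ \sup_{A_1,\dots,A_t\in\mathcal A}\|A_1\cdots A_t\|^{1/t}.$$
We identify the plane with $\mathbb C$, and write $\omega=e^{2\pi\mathrm i/3}$ and $\gamma=\omega^2$.

### 3.2 Nearest-neighbor averaging

Let $N_i$ consist of $i$ and the $k-1$ other points nearest to $x_i$, with ties broken in favor of smaller indices. The iteration is
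$$x_i(t+1)=\frac1k\sum_{j\in N_i(t)}x_j(t).\tag{1}$$
It commutes with translations, rotations and dilations. Points that coincide stay together, and $k$ coincident points never move.

### 3.3 Top-k attention

For unit vectors $x_i$, the set $N_i$ contains the $k$ largest scores $\langle x_i,x_j\rangle$. Fix an inverse temperature $\chi\ge0$ and a step $h>0$. A top-$k$ attention layer with identity weights, a residual connection and normalization is
$$x_i\mapsto\frac{x_i+h\sum_{j\in N_i}A_{ij}x_j}{\big|x_i+h\sum_{j\in N_i}A_{ij}x_j\big|},\qquad A_{ij}=\frac{e^{\chi\langle x_i,x_j\rangle}}{\sum_{l\in N_i}e^{\chi\langle x_i,x_l\rangle}}.\tag{2}$$

### 3.4 Assumptions

We treat both rules through the time-varying system
$$X(t+1)=(I-D_t+D_tP_t)\,X(t),\tag{3}$$
where $D_t$ is diagonal with entries in $[0,1]$. A row-stochastic matrix $P$ is *$\delta$-admissible* for $X$ if each row $i$ is supported on a set $N_i$ of $k$ indices satisfying:

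- **A1** $|x_i-x_j|\le(1+\delta)|x_i-x_l|$ for all $j\in N_i$ and $l\notin N_i$.
- **A2** $|P_{ij}-1/k|\le\delta$ for all $j\in N_i$.

The matrix $P_t$ may be any $\delta$-admissible matrix for $X(t)$. To exclude points that stop only because their step size vanishes, we assume:

- **A3** $\limsup_{t}(D_t)_{ii}>0$ for every $i$.

Rule (1) is the case $D_t=I$ with exact neighbors and uniform weights. Constant residual steps satisfy A3. So do asynchronous schedules that update every point infinitely often.

## 4 Main Results

Section 4.1 builds an equilibrium whose neighbor graph contains a directed ring. Section 4.2 modifies it and obtains an invariant region from a joint spectral radius bound. Section 4.3 shows that this region contains no equilibrium. Section 4.4 treats the line and isolates the constructions from the rest of a data set. The theorems follow in Section 4.5, and all proofs are in the appendices.

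### 4.1 A directed ring of blocks

A *frame* is a list $y_1,\dots,y_{k-1}$ of nonzero complex numbers with sum zero, together with three distinct values $a,b,m$ from the list. The value $m$ occurs once, and $a$ occurs $w$ times. Let $c$ solve $c+ka=\gamma(c+b)$. For $j\in\mathbb Z/3$ and each value $y$ in the list, define
$$p_j(y)=\gamma^j(c+y),\qquad z_j(y)=\gamma^j(c+ky),\qquad \rho(y)=(k-1)|y|.$$

*Block $j$* consists of $k-1$ free points, one at the *free site* $p_j(y_l)$ for each $l$. We call $z_j(y)$ the *target* of $p_j(y)$; their distance is $\rho(y)$. The target $z_j(a)$ equals $p_{j+1}(b)$, so it lies in the next block. The other targets are *anchor sites*.

Since the list sums to zero, each free point is the mean of its block and its target:
$$k\,p_j(y)=\sum_{l}p_j(y_l)+z_j(y).\tag{4}$$

A frame is *strict* if the following holds for all $j$ and $y$. The free sites of block $j$ are at distance less than $\rho(y)$ from $p_j(y)$. All remaining free and anchor sites, except the target, are at distance greater than $\rho(y)$. Sites with different labels count as different here.

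**Lemma 1.** *A strict frame exists for every $k\ge4$.*

### 4.2 Common connectivity and the joint spectral radius

Fix a strict frame, and put
$$\theta=\frac wk,\qquad \tau=\frac1{k(1-\theta^3)},\qquad g=\tau+\frac1k,\qquad \alpha=\frac{\tau\theta}2,\qquad \beta=\frac{\tau\theta^2}2.$$
Choose $\lambda>\sqrt{\alpha\beta}$ such that
$$\frac{\alpha^3+\beta^3-2\lambda\alpha\beta}{\lambda^2-\alpha\beta}=g+1.\tag{5}$$
Such a $\lambda$ exists. As $\lambda\downarrow\sqrt{\alpha\beta}$, the numerator tends to $(\alpha^{3/2}-\beta^{3/2})^2>0$, so the left side tends to $+\infty$. As $\lambda\to\infty$, it tends to $0$. Set
$$\kappa=g+\lambda,\qquad s_1^*=\frac{\alpha^2-\lambda\beta}{\lambda^2-\alpha\beta},\qquad s_2^*=\frac{\beta^2-\lambda\alpha}{\lambda^2-\alpha\beta},$$
and fix $S\ge\max(1,|s_1^*|,|s_2^*|)$.

Let $\varepsilon>0$ be small and $\delta=\varepsilon^3$. Constants in $O(\cdot)$ depend only on $k$. Write $n_j=\gamma^jm/|m|$ and $e_j=\mathrm i\,n_j$. We replace the anchor site $z_j(m)$ by an *arc* of anchor sites
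$$z_j(m)+\varepsilon s\,e_j+\varepsilon^2\frac{(\kappa-1)s^2}{2\rho(m)}\,n_j,\qquad s\in\Sigma_j,\tag{6}$$
where $\Sigma_0=\{-1,1\}$ and $\Sigma_1=\Sigma_2=\varepsilon\mathbb Z\cap[-S,S]$.

Assign at least $k$ *anchor points* to each anchor site, and embed the plane in $\mathbb R^d$. Put $V=k+S$. For a free point $i$, let $v_i=V+1$ if it has value $a$, and $v_i=V$ otherwise.

**Definition 1.** The *trap* $\mathcal T$ is the set of configurations in which each anchor point is within $\delta$ of its site, and each free point $i$ is within $\varepsilon v_i$ of its site.

The *target group* of a free point consists of the points assigned to its target. For the value $m$, it consists of all points assigned to the arc.

**Lemma 2.** *For small $\varepsilon$, the following hold for all $X\in\mathcal T$ and all $P$ that are $\delta$-admissible for $X$.*

1. *The neighbors of an anchor point belong to its own site. The neighbors of a free point are its block and one point of its target group.*
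2. *The restrictions of these matrices $P$ to the free points form a family with joint spectral radius less than $1$.*
3. *$(I-D+DP)X\in\mathcal T$ for every diagonal $D$ with entries in $[0,1]$.*

As in [10], the estimate uses only the shared connectivity. We never need to know which neighbors are actually selected.

### 4.3 Absence of equilibria

Suppose that the point of value $m$ in block $j$ selects the site $s_j$ of its arc. In equilibrium, its displacement along $e_j$ would be $\varepsilon u_j$, where
$$u_j=g\,s_j-\alpha\,s_{j+1}-\beta\,s_{j+2}+O(\varepsilon).\tag{7}$$
The ring is directed, and this is why $\alpha\ne\beta$.

The curvature in (6) makes blocks $1$ and $2$ act as amplifiers, with $s_j\approx u_j/\kappa$. Equation (5) then gives $u_0\approx-s_0$. Whichever of its two sites the point in block $0$ selects, it ends up nearer to the other one.

**Lemma 3.** *For small $\varepsilon$, every $X\in\mathcal T$ and every $\delta$-admissible $P$ satisfy $\max_i|(PX)_i-x_i|>\delta$.*

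### 4.4 The line, and isolation from other data

Arcs are unavailable on the line. There we obtain the amplification from interlacing groups of points.

**Lemma 4.** *There is $k_0$ such that, for every $k\ge k_0$, rule (1) fails to converge on a nonempty open set of configurations of $3k+2\cdot10^7$ points on the line. In each of them, the $k$ leftmost points merge in the first step, and so do the $k$ rightmost points.*

The next lemma protects the constructions against arbitrary additional data.

**Lemma 5.** *Let $d=2$ and $k\ge4$, or let $d=1$ and $k\ge k_0$. There is a nonempty open set $U$ of configurations of $N$ points in the ball $B(0,2)$ with the following property. If a data set consists of a configuration from $U$ and any points outside $B(0,5k)$, then some point of that configuration fails to converge under (1). For $d=1$ one can take $N=3k+2\cdot10^7$.*

### 4.5 Main Theorems

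**Theorem 1.** *For every $k\ge4$ there are $\delta>0$ and $n_0$ with the following property. For all $d\ge2$ and $n\ge n_0$, there is a nonempty open set of initial data from which every trajectory of (3) with $\delta$-admissible matrices satisfies*
$$\max_i\big|(P_tX(t))_i-x_i(t)\big|>\delta\qquad\text{for all }t.$$
*Under A3, none of these trajectories converges. Under (1), some point moves by more than $\delta$ at every step.*

**Corollary 1.** *Let $k\ge4$, $d\ge3$, $n\ge n_0$, $\chi\ge0$ and $h>0$. There is a nonempty open set of token configurations on $\mathbb S^{d-1}$, lying in an arbitrarily small cap, from which the iterates of (2) do not converge.*

**Theorem 2.** *For $k\ge k_0$ and $n\ge3k+2\cdot10^7$, rule (1) fails to converge on a nonempty open subset of $\mathbb R^n$.*

**Theorem 3.** *Let $d=2$ and $k\ge4$, or let $d=1$ and $k\ge k_0$. Draw $n$ independent points from a density that is bounded between positive constants on some cube. There is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$, at least $cn$ of the points fail to converge under (1).*

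**Remark 1.** The constants are not optimized. The oscillations are small, $k_0$ is very large, and $c$ is very small. The theorems rule out convergence guarantees, but they do not predict visible oscillations in data sets of moderate size.

### 4.6 Comparison with convergent regimes

A product of stochastic matrices converges if the factors have symmetric supports, positive diagonals, and nonzero entries bounded below [16]. Averaging over *mutual* or *symmetrized* nearest neighbors therefore always converges. Symmetrizing the graph is enough to remove the phenomenon.

The unmodified rule converges in two further cases.

**Proposition 1.** *In every dimension, rule (1) converges from every initial configuration if $k\le2$ or if $n<5k/2$.*

Thus $k=3$ is the only neighborhood size left undecided in dimensions $d\ge2$. For large $k$, the smallest number of points that permits non-convergence lies between $5k/2$ and $3k+O(1)$.

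## 5 Conclusion

Nearest-neighbor mean shift and top-$k$ attention can fail to converge, and the failure is robust. Common connectivity and a joint spectral radius below one force collapse on a fixed graph. When the data select the graph, the same properties can hold a trajectory in a region where it cannot come to rest.

We leave three cases open: $k=3$, small $k$ on the line, and the analogue of Theorem 3 for $d\ge3$, where our isolation argument does not apply.

## Appendix A. Proof of Lemma 1

By rotational symmetry, it suffices to check distances within block $0$ and between blocks $0$ and $1$. Translate all sites by $-c$, and put $C=ka-\gamma b$. Block $0$ then has free sites $y$ and anchor sites $ky$. Block $1$ has free sites $C+\gamma y$ and anchor sites $C+k\gamma y$. Anchor sites occur only for $y\ne a$.

### A.1 The case $k\ne5$

Write $k-1=3t+2q$ with $t\in\{1,2\}$ and an integer $q\ge0$. Start from the list containing $a=1$ with multiplicity $t+q$, each of $b=\omega^2$ and $\omega$ with multiplicity $t$, and $-1$ with multiplicity $q$. Its sum is zero, every $\rho(y)$ equals $k-1$, and $C=k-\omega$. The distances are as follows.

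- Free sites of block $0$ are within $2<k-1$ of each other. Also $|ky'-y|>(k-1)|y|$ whenever $y'\ne y$ and $|y'|=|y|$.
- Free sites of block $1$ have real part at least $k$. Those of block $0$ have real part at most $1$, with equality only for $a$. Their distances therefore exceed $k-1$, except for the pair $p_0(a)=1$ and $p_1(b)=k$.
- Anchor sites of block $0$ have negative real part, so they are farther than $k$ from the free sites of block $1$.
- Anchor sites of block $1$ other than $z_1(b)$ have real part greater than $k+1$.
- With $\zeta=e^{\pi\mathrm i/3}$, we have $z_1(b)=1+(k-1)\zeta$. Each $y$ in the list satisfies $\operatorname{Re}((1-y)\bar\zeta)\ge0$. Hence $|z_1(b)-y|\ge k-1$, with equality only for $y=a$.

All required inequalities are thus strict except two ties: $p_1(b)$ against $p_0(a)$, and $p_0(a)$ against $z_1(b)$. In any frame,
$$p_1(b)-p_0(a)=(k-1)a,\qquad z_1(b)-p_0(a)=(k-1)(a+\gamma b).$$
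Both ties are resolved correctly if $|b|<|a|<|a+\gamma b|$.

For small $\eta>0$, replace $b$ by $\omega^2+\eta\omega$. Then $|b|^2=1-\eta+\eta^2<1$ and $|a+\gamma b|^2=1+\eta+\eta^2>1$.

If $t=1$, replace $\omega$ by $(1-\eta)\omega$. If $t=2$, replace its two copies by $(1-\eta)(1\pm\mathrm i\eta)\omega$. Let $m$ be one of these new values. The sum remains zero. When $t=2$, the two new values have equal modulus, so the first item applies to them. All other inequalities persist by continuity.

### A.2 The case $k=5$

Write $(x,y)$ for $x+y\omega$, whose squared modulus is $x^2-xy+y^2$. Take $a=(5,0)$, two copies of $b=(-4,-3)$, and $m=(3,6)$. The anchor sites of block $0$ are $B=(-20,-15)$ and $M=(15,30)$. The sites of block $1$ are
$$a'=(19,-9),\quad b'=(25,0),\quad m'=(27,-7),\quad B'=(29,16),\quad M'=(39,-19).$$
The table lists squared distances. The bold entries are the targets and equal $\rho^2$.

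| | $a$ | $b$ | $m$ | $B$ | $M$ | $a'$ | $b'$ | $m'$ | $B'$ | $M'$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $a$ | 0 | 63 | 52 | 475 | 700 | 403 | **400** | 687 | 448 | 2163 |
| $b$ | 63 | 0 | 67 | **208** | 823 | 703 | 763 | 1101 | 823 | 2793 |
| $m$ | 52 | 67 | 0 | 487 | **432** | 721 | 652 | 1057 | 516 | 2821 |

The rows give the inequalities for block $0$. The columns $a',b',m'$ exceed $400$, $208$ and $432$, respectively. Finally, the squared distances from $a',b',m'$ to $B,M$ are all at least $1300$. The frame is strict. ∎

## Appendix B. Proof of Lemma 2

**Part 1.** Distinct anchor sites are at least $\varepsilon^2$ apart, and they are a fixed positive distance from the free sites. An anchor point has at least $k$ points of its own site within distance $2\delta$. All other points are at distance at least $\varepsilon^2-2\delta$. By A1, its neighbors belong to its own site.

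Every point of $X$ is within $O(\varepsilon)$ of its site in the unmodified frame. By strictness, a free point is closer to its block than to its target group, and closer to its target group than to anything else. Both comparisons hold by a fixed factor greater than one. A block has $k-1$ points, so the claim follows from A1.

**Part 2.** Let $Q$ be the restriction of $P$ to the free points. Let $\bar Q$ have the same support, with all nonzero entries equal to $1/k$. Since $w\le k-3$ and $V=k+S$,
$$(\bar Qv)_i=\begin{cases}\dfrac{(k-1)V+w}{k}\le v_i-\dfrac{S+3}{k}&\text{if the value of }i\text{ is not }a,\\[2mm] \dfrac{kV+w}{k}\le v_i-\dfrac3k&\text{if it is }a.\end{cases}\tag{8}$$
By A2, $Qv=\bar Qv+O(\delta)$. Hence $Qv\le qv$ entrywise, for some $q<1$ independent of $X$ and $P$. Every such $Q$ therefore has norm at most $q$ with respect to $\|\xi\|=\max_i|\xi_i|/v_i$. The joint spectral radius is at most $q$.

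**Part 3.** The trap is a product of balls, so by convexity it suffices to show $PX\in\mathcal T$. For anchor points this follows from Part 1.

Let $i$ be a free point with site $p_i$. An anchor point selected by $i$ is within $\varepsilon(S+1)$ of the unmodified target. Points of value $a$ select no anchor point. By (4), A2 and (8),
$$|(PX)_i-p_i|\le\varepsilon v_i-\frac{2\varepsilon}k+O(\delta)\le\varepsilon v_i.$$
∎

## Appendix C. Proof of Lemma 3

Suppose that $|(PX)_i-x_i|\le\delta$ for every $i$. For a free point, write $x_i=p_i+\varepsilon\xi_i$. Let $T_j$ be the sum of the vectors $\xi_i$ over block $j$. Let $\xi^{(j)}$ be the vector of its point of value $m$, and let $s_j$ be the arc parameter selected by that point. Put $f_j=s_je_j$ and $u_j=\langle\xi^{(j)},e_j\rangle$.

### C.1 The response of the ring

By (4) and Lemma 2, the following hold in block $j$, up to errors $O(\varepsilon)$:
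$$k\xi_i=\begin{cases}T_j+f_j&\text{for the value }m,\\ T_j+T_{j+1}/k&\text{for the value }a,\\ T_j&\text{otherwise.}\end{cases}$$
The second line uses the third line for the selected point of value $b$ in block $j+1$.

Summing over the block gives $T_j=\theta T_{j+1}+f_j+O(\varepsilon)$. Hence
$$T_j=\frac{f_j+\theta f_{j+1}+\theta^2f_{j+2}}{1-\theta^3}+O(\varepsilon),\qquad \xi^{(j)}=gf_j+\tau\theta f_{j+1}+\tau\theta^2f_{j+2}+O(\varepsilon).$$
Since $\langle e_j,e_l\rangle=-1/2$ for $j\ne l$, this proves (7).

### C.2 The selection rule

The squared distance from the point of value $m$ to an anchor point at arc parameter $s$ is
$$\big|\varepsilon\xi^{(j)}-\rho(m)n_j\big|^2+\varepsilon^2F_j(s)+O(\varepsilon^3),\qquad F_j(s)=\kappa s^2-2su_j.$$
By A1,
$$F_j(s_j)\le F_j(s)+O(\varepsilon)\qquad\text{for all }s\in\Sigma_j.\tag{9}$$
For $j=0$, this says $s_0u_0\ge-O(\varepsilon)$.

For $j=1,2$, let $\bar s_j$ be the projection of $u_j/\kappa$ onto $[-S,S]$. It minimizes $F_j$ on that interval, and $F_j(s)-F_j(\bar s_j)\ge\kappa(s-\bar s_j)^2$ there. The set $\Sigma_j$ contains a point within $\varepsilon$ of $\bar s_j$. So (9) gives $s_j=\bar s_j+O(\sqrt\varepsilon)$.

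### C.3 The contradiction

The numbers $s_1^*,s_2^*$ lie in $[-S,S]$ and satisfy
$$\kappa s_1^*=gs_1^*-\alpha s_2^*-\beta,\qquad \kappa s_2^*=gs_2^*-\alpha-\beta s_1^*.$$
Put $\Delta_j=|s_j-s_0s_j^*|$. Projection is $1$-Lipschitz, so (7) yields
$$\kappa\Delta_1\le g\Delta_1+\alpha\Delta_2+O(\sqrt\varepsilon),\qquad \kappa\Delta_2\le g\Delta_2+\beta\Delta_1+O(\sqrt\varepsilon).$$
Since $\kappa-g=\lambda$ and $\lambda^2>\alpha\beta$, both $\Delta_1$ and $\Delta_2$ are $O(\sqrt\varepsilon)$.

Equation (5) states that $\alpha s_1^*+\beta s_2^*=g+1$. By (7),
$$s_0u_0=g-\alpha s_1^*-\beta s_2^*+O(\sqrt\varepsilon)=-1+O(\sqrt\varepsilon).$$
For small $\varepsilon$, this contradicts $s_0u_0\ge-O(\varepsilon)$. ∎

## Appendix D. Proof of Lemma 4

The notation here is independent of the planar construction. Give each point mass $1/10$, and put $K=k/10$. Each point then moves to the mean of the nearest mass $K$. Fix $r=10^6$ and $\varepsilon=10^{-3}$. Constants in $O(\cdot)$ are absolute, and $K$ is large.

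### D.1 The configuration

Place anchors of mass $K$ at $-K$ and $K$. The other points form left, central and right *groups*, each with a *level*. Given a shift $s$, their nominal positions are:

- $y/2+s$ for a central group of level $y$;
- $-K/2+u+s/2$ for a left group of level $u$;
- $K/2+v+s/2$ for a right group of level $v$.

Two levels will vary: a central level $\ell\in\{23,25,\dots,37\}$ and a right level $g\in\{6,9\}$.

**Central groups.** The *light* central groups have total mass $132$:

| level | $\ell$ | 45 | 51 | 57 | 67 | 75 | 99 | 123 | 171 | 267 |
|---|---|---|---|---|---|---|---|---|---|---|
| mass | 3 | 3 | 2 | 2 | 2 | 6 | 6 | 12 | 24 | 72 |
| $6+$ cumulative mass | 9 | 12 | 14 | 16 | 18 | 24 | 30 | 42 | 66 | 138 |

There are also two *heavy* central groups. Their levels are $y_-=553-2r$ and $y_+=553$, and their masses are
$$m_-=\frac{K-J}2,\qquad m_+=\frac{K+J}2-r-132.$$
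Choose $J$ with $|J-533.5|\le0.1$ so that $m_-$ is a multiple of $1/10$. The total central mass is $K-r$.

**Side groups.** Each row below contributes mass $\mu$ to the left group of level $u$, and mass $\mu$ to the right group of level $v$. The row masses sum to $r$. The last column is $y_-$ plus twice the cumulative mass.

| $\mu$ | $u$ | $v$ | $u+v$ | level reached |
|---|---|---|---|---|
| $r-265$ | 12 | $g$ | 18 or 21 | 23 |
| 1 | 12 | 12 | 24 | 25 |
| 1 | 12 | 14 | 26 | 27 |
| 1 | 14 | 14 | 28 | 29 |
| 1 | 14 | 16 | 30 | 31 |
| 1 | 16 | 16 | 32 | 33 |
| 1 | 16 | 18 | 34 | 35 |
| 1 | 18 | 18 | 36 | 37 |
| 4 | 18 | 24 | 42 | 45 |
| 3 | 24 | 24 | 48 | 51 |
| 3 | 24 | 30 | 54 | 57 |
| 5 | 30 | 30 | 60 | 67 |
| 4 | 30 | 42 | 72 | 75 |
| 12 | 42 | 42 | 84 | 99 |
| 12 | 42 | 66 | 108 | 123 |
| 24 | 66 | 66 | 132 | 171 |
| 48 | 66 | 138 | 204 | 267 |
| 143 | 138 | 138 | 276 | 553 |

Add extra mass to the left group of level $12$ and to the right group of level $138$, so that the total left and right masses are
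$$p=r+J-264.5,\qquad q=2r-J+264.5.$$
The total mass is $3K+2r$, which is $3k+2\cdot10^7$ points. Number the points from left to right.

Let $\sigma$ be the midpoint of the two heavy groups, and *define* $s=\sigma-(553-r)/2$. Call a configuration *regular* if the anchors are at $\pm K$, the points of each group coincide, $|s|\le1.75$, and every group is within $\varepsilon$ of its nominal position for some allowed $\ell$ and $g$. We show that one step preserves regularity. Primes denote values after the step.

### D.2 Side points

Consider a left point of level $u$. It selects all left points. It also selects the central groups that are nearer than the left anchor, namely those with $y<4u$. The remaining mass comes from that anchor. These comparisons have a margin, because $y$ is odd and $4u$ is even.

Let $W(u)$ be the light central mass with level below $4u$. The new position is
$$-K+\frac p2+m_-+W(u)+\frac{y_-}4+\frac s2=-\frac K2+6+W(u)+\frac s2,$$
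with error at most $\varepsilon/2+O(1/K)$.

Likewise, a right point of level $v$ selects the central groups with $y>4v$. With the same error, it moves to
$$K-\frac q2-m_+-132+W(v)+\frac{y_+}4+\frac s2=\frac K2+6+W(v)+\frac s2.$$

The first table shows that $6+W(u)=u$ for every $u\in\{12,14,16,18,24,30,42,66,138\}$. So only the level $g$ can change, and
$$g'=9\ \text{ if }\ell<4g,\qquad g'=6\ \text{ otherwise.}\tag{10}$$

### D.3 Central points

A central point of level $y$ selects all central points and the nearest side mass $r$. To describe this selection, start with the whole left column of the second table. Then swap a row's left entry for its right entry whenever the right entry is strictly nearer.

Up to an error of $4\varepsilon$, the condition for a swap is $u+v<y+s$. The swapped rows form an initial segment. Each row is swapped entirely or not at all, since left points win exact ties.

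If the swapped mass is $\vartheta$, the new position is
$$\sigma-\frac r2+\vartheta+O(1/K)=\frac{y_-+2\vartheta}2+s+O(1/K).$$
So the new level is the last entry of the last swapped row, or $y_-$ if no row is swapped.

Since $|s|\le1.75$, the table shows that every central level other than $\ell$ is preserved, and that $\ell'\in\{23,\dots,37\}$. It also shows that
$$s>1.1\ \Rightarrow\ \ell'\ge\min(\ell+2,37),\qquad s<-1.1\ \Rightarrow\ \ell'\le\max(\ell-2,23).\tag{11}$$

### D.4 The shift

Let $h$ be half the distance between the heavy groups. Let $Z$ be the sum of mass times position over the light central groups. Let $Y$ be the sum of mass times offset from $\mp K/2$ over both columns of the second table.

The lower heavy group swaps no row, and the upper one swaps every row. Averaging their updates gives the exact identity
$$K(s'-s)=-(r+132)\sigma+(J-r-132)h+Z+\frac Y2.$$

The nominal values are $h=r/2$, $Z=Z_0+132s$ and $Y=\sum\mu(u+v)+rs$, where $0\le Z_0\le132\cdot267/2=17622$. Substituting them, the right side becomes
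$$\frac r2(J-541+g-s)+E,\qquad E=-553\cdot66+Z_0+\frac12\sum\mu\,(u+v-12-g).$$
The first row contributes nothing to the last sum, so that sum lies in $[0,265\cdot258]$. Hence $|E|\le36498$. Deviations from the nominal positions change the right side by at most $(2r+132)\varepsilon$. Therefore
$$s'=s+\frac r{2K}\,(g-7.5+e-s),\qquad |e|\le0.1+0.073+0.005<0.2.\tag{12}$$

For large $K$, this gives $|s'|\le1.75$ and $s'-s=O(1/K)$. Together with D.2 and D.3, it shows that regularity is preserved.

### D.5 Non-convergence and openness

Suppose that $g$ is eventually $9$. By (12), eventually $s>1.1$. By (11), $\ell$ reaches $37$, and then (10) makes $g=6$, a contradiction.

Suppose that $g$ is eventually $6$. Then eventually $s<-1.1$, the level $\ell$ reaches $23$, and (10) makes $g=9$, again a contradiction.

Thus $g$ changes infinitely often, and each change moves its group by more than $2$.

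Finally, take the nominal configuration with $s=0$, $\ell=23$ and $g=9$. All the comparisons above are strict there. Perturb every point slightly. The members of any one group, or of one anchor, still select the same run of $k$ consecutive points, so they merge in one step. The result is close to the image of the unperturbed configuration, whose positional errors are $O(1/K)$. After an affine change of coordinates that returns the anchors to $\pm K$, it is regular. ∎

## Appendix E. Proof of Lemma 5

**The first step.** Suppose that at least $k$ points lie in $B(0,2)$ and all others lie outside $B(0,5k)$. The inner points then select only inner points. An outer point $x$ has all its neighbors within distance $|x|+2$, and it is one of them. It therefore moves to a point of norm at least
$$|x|-\frac{k-1}k(|x|+2)>3.$$

**The line.** Scale a bounded open subset of the set in Lemma 4 into $B(0,2)$. After one step, it is bounded by two stationary groups of $k$ points, and all other data lie strictly outside the interval between them. No point can select a neighbor beyond such a group. The inner points therefore evolve as they would in isolation.

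**The plane.** Scale the interior of $\mathcal T$ into $B(0,0.1)$, and call these points the *core*. Add $k$ points very close to each vertex of a regular hexagon of circumradius $1$ centered at the origin. This defines $U$.

After one step, each added group has merged and is stationary. These groups are the vertices of a nearly regular hexagon $\Pi$. Its angles are obtuse. The half-disc built inward on any edge lies in $\Pi$, meets its boundary only in that edge, and stays at distance more than $0.3$ from the origin.

We show by induction that the core stays in $B(0,0.1)$ and that no other point enters the interior of $\Pi$. A core point has $k$ core points within distance $0.2$, so it selects only core points.

Let $x$ be any other point, and let $B$ be the closed disc about $x$ whose radius is the distance to the nearest vertex. All neighbors of $x$ lie in $B$. Let $\pi$ be the point of $\Pi$ nearest to $x$. There are two cases.

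- If $\pi$ is a vertex, then $B$ misses the interior of $\Pi$. The mean of the neighbors lies in $B$.
- Otherwise $\pi$ lies in the relative interior of an edge. Let $H$ be the closed outer half-plane of that edge. The disc $B$ meets the boundary of $H$ in a chord contained in the edge, and its center lies in $H$. Hence $B\setminus H$ lies in the inward half-disc on the edge, where there are no data points. All neighbors of $x$ lie in $H$, and so does their mean.

In both cases $x$ stays outside the interior of $\Pi$. The core evolves in isolation, and by Lemmas 2 and 3 it does not converge. ∎

## Appendix F. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Fix $\varepsilon$ as in Lemmas 2 and 3. Let $n_0$ be the number of points when each anchor site carries exactly $k$. For larger $n$, assign the extra points to any anchor site. Take the interior of $\mathcal T$ as the open set. Lemma 2 keeps the trajectory in $\mathcal T$, and Lemma 3 gives the stated bound.

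Suppose that A3 holds and $X(t)\to X^*\in\mathcal T$. Fix $i$, and choose a sequence of times along which $(D_t)_{ii}$ is bounded below by a positive number. Along it, $(P_tX(t))_i-x_i(t)\to0$.

Pass to a subsequence on which $N_i$ is constant and row $i$ of $P_t$ converges. Conditions A1 and A2 are closed, so the limiting row is admissible for $X^*$. Assembling these rows gives an admissible $P$ with $PX^*=X^*$. This contradicts Lemma 3. ∎

**Corollary 1.** For small $\ell>0$, parametrize a hemisphere by
$$x=a(u)\,(\ell u,1),\qquad a(u)=(1+\ell^2|u|^2)^{-1/2},\qquad u\in\mathbb R^{d-1}.$$
In these coordinates, (2) is exactly of the form (3). Writing $a_j=a(u_j)$, its coefficients are
$$P_{ij}=\frac{A_{ij}a_j}{\sum_lA_{il}a_l},\qquad D_{ii}=\frac{h\sum_lA_{il}a_l}{a_i+h\sum_lA_{il}a_l}.$$
In particular, the points $u_i$ stay in their initial convex hull.

Let $\ell\to0$. Uniformly on bounded sets, $P_{ij}\to1/k$ for $j\in N_i$, and $D_{ii}\to h/(1+h)$. Also $|x_i-x_j|=(1+o(1))\,\ell\,|u_i-u_j|$. So A1–A3 hold for small $\ell$, and Theorem 1 applies in dimension $d-1$. ∎

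## Appendix G. Proofs of Theorems 2 and 3

**Theorem 2.** Apply Lemma 5 with $d=1$, and place the remaining points outside the closure of $B(0,5k)$. ∎

**Theorem 3.** Inside the given cube, choose at least $c_1n$ disjoint cells of side $n^{-1/d}$. In each cell, rescale the picture of Lemma 5 so that $B(0,5k)$ becomes the inscribed ball.

Call a cell *good* if it contains exactly $N$ sample points which, in the order of their indices, form a configuration in the rescaled set $U$. The bounds on the density show that, for large $n$, each cell is good with probability at least
$$\binom nN\Big(\frac{c_2}n\Big)^N\Big(1-\frac{c_3}n\Big)^{n-N}\ge c_4>0.$$

The number $G$ of good cells therefore has mean at least $c_1c_4n$. Changing one sample point changes $G$ by at most $2$. McDiarmid's inequality [17] gives
$$\Pr\big(G\le\tfrac12\mathbb EG\big)\le\exp\!\Big(-\frac{(\mathbb EG)^2}{8n}\Big).$$
By Lemma 5, each good cell contains a point that does not converge. ∎

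## Appendix H. Proof of Proposition 1

### H.1 The case $k\le2$

The case $k=1$ is trivial, so let $k=2$. Call a point *frozen* if it coincides with another point. A frozen point never moves again, so the set of frozen points is eventually constant. Consider times after this.

Let $\nu(i)$ be the nearest other point to $i$, and let $r_i$ be its distance. Then $r_{\nu(i)}\le r_i$. The tie rule excludes cycles of $\nu$ of length at least three. A two-cycle of unfrozen points would merge. Hence following $\nu$ always leads to a frozen point. Moreover,
$$r_i(t+1)\le\tfrac12\big|x_i-x_{\nu(\nu(i))}\big|\le\tfrac12\big(r_i+r_{\nu(i)}\big).$$

Order the unfrozen points so that $r_{(1)}\le r_{(2)}\le\cdots$, with $\nu(i)$ before $i$ whenever $\nu(i)$ is unfrozen. Put $r_{(0)}=0$ and $\Phi=\sum_l2^{-l}r_{(l)}$. The increasing order minimizes this sum over all orderings, so
$$\Phi(t+1)\le\sum_l2^{-l}\,\frac{r_{(l)}+r_{(l-1)}}2\le\frac34\,\Phi(t).$$
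The displacements $r_i/2$ are therefore summable.

### H.2 The case $n<5k/2$

The convex hulls of $X(t)$ decrease to a compact convex set $H$. Take any sequence of times along which $X(t)\to X$. Refine it so that $P_t=P$ is constant. Then $X$ and $PX$ both have convex hull $H$, and $P$ selects $k$ nearest points of $X$ in each row.

Each extreme point of $H$ is a row of $PX$. It is thus a mean of $k$ rows of $X$, all of which must equal it. Since $n<3k$, the set $H$ is a point or a segment. In the first case we are done.

Otherwise, identify $H$ with $[0,1]$. Every limit configuration $X$ has at least $k$ points at each end, and at most $n-2k$ points in between. If $x_i<1/2$, all its neighbors lie in $[0,2x_i]$. Hence
$$(PX)_i\le q\,x_i,\qquad q=\frac{2(n-2k)}k<1.$$

By compactness, the following holds for each $\eta>0$ and each endpoint $v$ of $H$, uniformly as $t\to\infty$:
$$|x_i(t)-v|\le\tfrac12-\eta\quad\Longrightarrow\quad|x_i(t+1)-v|\le q\,|x_i(t)-v|+o(1).$$

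A point that does not converge to the midpoint of $H$ satisfies the left side at arbitrarily large times, for some $\eta\in(0,1/2)$ and some $v$. It then continues to satisfy it, and it converges to $v$. ∎
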